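\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}
\title{Removing the Adversary from $\epsilon$-error Byzantine PIR\\ with Linearly Coded Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-round private information retrieval (PIR) with vanishing error, against an adversary that reads the contents and queries of some servers and overwrites the answers of some servers. For every linear storage code, every collusion pattern and every family of read and write sets, we show that the region of achievable downloads equals that of an explicit problem without an adversary. This holds with or without database-privacy, and the retrieval schemes need not be linear. In particular, Byzantine servers that see only their own queries cost exactly as much as erased answers, whenever retrieval is possible at all.

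For an adversary that reads $E$ and overwrites $B$ of $N$ servers, we obtain the PIR capacity for any number of messages under replicated storage with collusion, and under MDS storage without collusion. For Reed--Solomon storage with collusion we obtain it in the limit of many messages. The replicated case answers a question of Wang, Sun and Skoglund. With coded storage, the capacity in general rises in several steps with the number of servers that the adversary does not touch.
\end{abstract}

\section{Introduction}
This paper is about the download that Byzantine behavior costs in private information retrieval (PIR). A user wants one of $K$ messages held by $N$ servers, and must hide its index from any $T$ of them. In symmetric PIR (SPIR), the user must also learn nothing else about the data. An adversary observes $E$ servers and replaces $B$ answers. The capacity is the best ratio of message size to total download. Worst-case error correction gives up $2B$ answers, whereas erasure correction gives up only $B$. We ask which price is the true one when a vanishing probability of error is allowed, and how this depends on the storage code and on what the adversary sees.

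We begin with the known capacities. For replicated storage and $M\ge T$, put
\begin{equation}\label{eq:CM}
C(M)=\frac MN\Big(1+\frac TM+\cdots+\frac{T^{K-1}}{M^{K-1}}\Big)^{-1}.
\end{equation}
If any $M$ of the $N$ answers must suffice and all $N$ are counted, the capacity is $C(M)$ \cite{SJ}. So $B$ erasures give $C(N-B)$. With $B$ Byzantine servers and zero error, the capacity is $C(N-2B)$ \cite{BUbyz}. The same loss of $2B$ servers appears for storage by an $(N,K_c)$ MDS code. For Reed--Solomon storage, the rate $(N-2B-K_c-T+1)/N$ is achieved in \cite{Taj} and conjectured there to be optimal as $K\to\infty$; see \cite{Hol} for converses under additional assumptions. Capacities for finite $K$, again with $N-2B$ effective servers, are given in \cite{SZ}.

Wang, Sun and Skoglund \cite{WSS} showed that the second $B$ can be saved in replicated SPIR. If the error only has to vanish and $E+B<N$, so that one server is \emph{untouched}, the capacity is $1-(T+B)/N$. They asked whether PIR behaves likewise. For replicated storage and $T=1$, a multi-round scheme of rate $C(N-B)$ is given in \cite{YLK}. For replicated storage, \cite{EKN} relates statistical error correction to PIR with $N-B$ servers, in terms of the growth of communication with the database size rather than exact rates. Outside PIR, the benefit of hiding some randomness from a jammer is known in network coding \cite{Jag}, on parallel links \cite{Zha}, in distributed source coding \cite{KT} and in secret sharing \cite{BJ}.

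Our main result, Theorem~\ref{thm:main}, removes the adversary from the one-round problem for any linear storage code. For an adversary that reads the contents and queries of $E$ servers, where $B\le E\le N-B$, it says the following. A download vector is achievable with vanishing error if and only if it is achievable, with nobody cheating, by a scheme in which the desired message can be recovered
\begin{enumerate}
\item from any $N-B$ answers, and
\item from any $E-B$ answers together with the \emph{entire contents} of any $U=N-B-E$ other servers, supplied free of charge.
\end{enumerate}
Thus, for the purpose of exposing a lie, an untouched server is worth everything it stores. Under replication one such server makes the second condition trivial, which explains the threshold in \cite{WSS} and extends it to PIR. Under MDS coding each untouched server supplies a fraction $1/K_c$ of the data. For Reed--Solomon storage with $U<K_c$ and $N\ge 2B+K_c+T$, we show that the capacity tends, as $K\to\infty$, to
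\[
\frac1N\min\Big\{N-B-K_c-T+1,\ \frac{K_c}{K_c-U}\,(N-2B-K_c-T+1)\Big\}.
\]
The price of $B$ errors can therefore lie strictly between $B$ and $2B$ answers.

In the untouched server scheme of \cite{WSS}, the servers hash the messages, which a coded server does not hold. We instead ask each server to disclose a small secret sample of its content, in the spirit of cut-and-choose and the watchlists of \cite{IPS}. We remove the remaining errors with syndromes, as in \cite{KM}, and protect the database by coset coding \cite{OW}. For general read and write sets we need a further test, which rejects a suspected adversary if the observed lies are correlated with samples that it could not have seen. The converse is a symmetrization argument of the kind used for arbitrarily varying channels \cite{CN}.

{\it Notation:} $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $A_\cS=(A_n)_{n\in\cS}$. Entropies are in $q$-ary units, except for the binary entropy function $h$, which is in bits.

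\section{Problem Setup}
The data is a uniformly random matrix $X\in\Fq^{L\times m}$. Server $n$ stores $X\bG_n$, and the messages are $W_k=X\bF_k$, $k\in[K]$. The field and the matrices $\bG_n\in\Fq^{m\times m_n}$ and $\bF_k$ are fixed, while the scheme chooses $L$. This covers replicated, MDS-coded, graph-based and linearly secret-shared storage. The servers may share a finite random variable $S$ of any size, independent of $X$ and unknown to the user. The \emph{content} of Server $n$ is $Z_n=(X\bG_n,S)$.

To retrieve $W_k$, the user draws queries $Q=(Q_1,\dots,Q_N)$ independently of $(X,S)$. Server $n$ returns an answer $A_n=f_n(Q_n,Z_n)\in\Fq^{d_n}$ of fixed length, where $f_n$ is any function. \emph{User-privacy} requires that the law of $Q_\cT$ not depend on $k$, for each $\cT$ in a given collusion pattern. For SPIR we also require \emph{database-privacy},\footnote{The constraint is placed on the uncorrupted answers, since an adversary that reads a server could simply forward its content. If the adversary sees only queries and answers, the constraint carries over to the corrupted answers by data processing.}
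\begin{equation}\label{eq:db}
I(X;A_{[N]}\mid W_k,Q)=0 .
\end{equation}

\noindent{\bf The Byzantine problem:} An \emph{adversary structure} $\fA$ is a nonempty family of pairs $\alpha=(\cE_\alpha,\cB_\alpha)$ of subsets of $[N]$. The adversary picks $\alpha\in\fA$ and reads $(Q_n,Z_n)$ for $n\in\cE_\alpha$. It then replaces any of the answers in $\cB_\alpha$ by strings computed from what it has read and from private randomness. The two sets may overlap in any way. The user does not know $\alpha$, and estimates $W_k$ from $k$, $Q$ and the received answers. The error probability $P_e$ is averaged over all randomness and maximized over $k$, $\alpha$ and the strategy. The \emph{download region} $\cD(\fA)$ consists of the vectors $(D_n)$ for which some sequence of schemes has $P_e\to0$ and $\limsup d_n/L\le D_n$ for all $n$.

\noindent{\bf The adversary-free problem:} A \emph{pattern} is a pair $(\cS,\cU)$ of disjoint sets of servers. A decoder for this pattern estimates $W_k$ from $(k,Q,A_\cS,Z_\cU)$. Given a family of patterns, we ask for schemes with the same privacy constraints as above, and with a decoder of vanishing error for every pattern. Nothing is corrupted. The download is still $(d_1,\dots,d_N)$, so the contents $Z_\cU$ are not charged.

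\section{Main Result}
For $\alpha,\beta\in\fA$, define
\begin{align*}
\cM_{\alpha\beta}&=[N]\setminus\big((\cB_\alpha\cap\cE_\alpha)\cup(\cB_\beta\cap\cE_\beta)\cup(\cB_\alpha\cap\cB_\beta)\big),\\
\cS_{\alpha\beta}&=\cM_{\alpha\beta}\cap\cE_\alpha\cap\cE_\beta,\qquad
\cU_{\alpha\beta}=\cM_{\alpha\beta}\setminus\cS_{\alpha\beta}.
\end{align*}
Let $\cD_0(\fA)$ be the download region of the adversary-free problem with the patterns
\begin{equation}\label{eq:patterns}
([N]\setminus\cB_\alpha,\varnothing)\quad\text{and}\quad(\cS_{\alpha\beta},\cU_{\alpha\beta}),\qquad \alpha,\beta\in\fA .
\end{equation}
The patterns of the first kind alone define the \emph{erasure problem}.

\begin{theorem}\label{thm:main}
For every linear storage code, collusion pattern and adversary structure, and for both PIR and SPIR,
\[
\cD(\fA)=\cD_0(\fA).
\]
The region is unchanged if the adversary is also told $X$, $S$ and $k$.
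\end{theorem}

We will use the following observation several times.

\begin{lemma}\label{lem:span}
If a pattern $(\cS,\cU)$ has a decoder for $W_k$ with error below $1/2$, then the columns of $\bF_k$ lie in the span of the columns of the $\bG_n$, $n\in\cS\cup\cU$.
\end{lemma}
\noindent{\it Proof:} Otherwise, given $Q$, $S$ and the contents of these servers, $W_k$ is uniform on a set with at least two elements. \hfill$\Box$

\begin{corollary}\label{cor:own}
Suppose that $\cE_\alpha=\cB_\alpha$ for all $\alpha$. If the data stored outside $\cB_\alpha\cup\cB_\beta$ determines every message for all $\alpha,\beta$, then $\cD(\fA)$ is the region of the erasure problem. Otherwise it is empty.
\end{corollary}
\noindent{\it Proof:} Here $\cS_{\alpha\beta}=\varnothing$ and $\cU_{\alpha\beta}=[N]\setminus(\cB_\alpha\cup\cB_\beta)$. Such a pattern is satisfied by every scheme or, by Lemma~\ref{lem:span}, by none. \hfill$\Box$

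We now specialize to the \emph{threshold setting}. Any $T$ servers may collude, where $1\le T\le N$. The structure $\fA$ consists of all pairs with $|\cE|\le E$ and $|\cB|\le B$, where $B<N$. The data is $X=[W_1\ \cdots\ W_K]$ with $W_k\in\Fq^{L\times K_c}$. Server $n$ stores $W_kg_n$ for every $k$, and any $K_c$ of the vectors $g_1,\dots,g_N$ are linearly independent. Replication is the case $K_c=1$. Reed--Solomon storage has $g_n=(1,\lambda_n,\dots,\lambda_n^{K_c-1})^{\mathsf T}$ with distinct $\lambda_n$. The capacity is the supremum of $K_c/\sum_nD_n$ over the download region, and is zero if the region is empty. Put
\[
E'=\min\{E,N-B\},\qquad U=N-B-E',\qquad V=(E'-B)_+ .
\]

\begin{lemma}\label{lem:thr}
In the threshold setting, the family \eqref{eq:patterns} can be replaced by the family of all patterns with $(|\cS|,|\cU|)=(N-B,0)$ or $(V,U)$.
\end{lemma}
\noindent{\it Proof:} The claim is clear for patterns of the first kind. Let $b=\min\{B,E'\}$, so that $U+V=N-B-b$. Given disjoint sets $\cS,\cU$ of sizes $V,U$, split the other servers into sets $\cC_0,\cC_1,\cC_2$ of sizes $B-b,b,b$. The pairs $(\cS\cup\cC_i,\ \cC_0\cup\cC_i)$, $i=1,2$, belong to $\fA$ and produce $(\cS,\cU)$.

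Conversely, the complement of $\cM_{\alpha\beta}$ lies in $\cB_\alpha\cup(\cB_\beta\cap\cE_\beta)$, and the complement of $\cU_{\alpha\beta}$ lies in $\cB_\alpha\cup\cE_\beta$. Hence $|\cM_{\alpha\beta}|\ge U+V$ and $|\cU_{\alpha\beta}|\ge U$. A server's content and query determine its answer, so a decoder for a suitable $(V,U)$ pattern serves for $(\cS_{\alpha\beta},\cU_{\alpha\beta})$. \hfill$\Box$

By Theorem~\ref{thm:main} and the two lemmas, the capacity is zero if $U+V<K_c$.

\begin{theorem}\label{thm:finite}
In the threshold setting, let $U+V\ge K_c$, and suppose that $K_c=1$ or $T=1$. Put
\[
\mu=\max\Big\{\frac{K_c}{N-B},\ \frac{K_c-U}{V}\Big\},\qquad \tau=\min\{1,T\mu\},
\]
where the second term of the maximum is omitted if $U\ge K_c$. Then for every $K$,
\[
C_{\rm PIR}=\frac{K_c}{N\mu}\,\big(1+\tau+\cdots+\tau^{K-1}\big)^{-1}.
\]
\end{theorem}

\begin{theorem}\label{thm:asym}
In the threshold setting with Reed--Solomon storage and any $T$, let $U+V\ge K_c$. Put
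\[
R^*=\frac1N\min\Big\{(N-B-K_c-T+1)_+,\ \frac{K_c}{K_c-U}(N-2B-K_c-T+1)_+\Big\},
\]
where the second term is omitted if $U\ge K_c$. Then for every $K$,
\[
R^*\le C_{\rm SPIR}\le C_{\rm PIR}\le R^*+K_c/K .
\]
The upper bound holds for every MDS storage code.
\end{theorem}

For $K_c=1$, Theorem~\ref{thm:finite} answers the question in \cite{WSS}. Let $M=N-B$ if $E+B<N$, and $M=(N-2B)_+$ otherwise. The capacity is $C(M)$ from \eqref{eq:CM} if $M\ge T$, and $M/(NK)$ if $M<T$. This also holds if the adversary observes only queries and answers, as it does in \cite{WSS}; see the end of Section~\ref{sec:sym}.

At $U=0$ the two theorems give the expressions of \cite{BUbyz,SZ,Taj}, and our interest is in the dependence on $U$. If $N-B\ge K_c+T$, then $R^*$ reaches its erasure value exactly when
\[
U\ge\min\Big\{K_c,\ \frac{K_cB}{N-B-K_c-T+1}\Big\}.
\]
So the number of untouched servers that are needed can be a constant fraction of $N$.

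Section~\ref{sec:ach} proves achievability for all three theorems, and Section~\ref{sec:con} proves the converses.

\section{Achievability}\label{sec:ach}
\subsection{Example: $N=6$, $K_c=3$, $T=1$, $B=1$, $K=2$}
By Theorem~\ref{thm:finite}, the capacity is $8/21$ for $E\ge5$, $9/20$ for $E=4$, and $25/48$ for $E\le3$. We outline the middle case, in which $U=1$ and $V=3$.

Let $L=9$ and let $W_1$ be desired. The user secretly mixes the rows of each message. Let $Y$ consist of six mixed rows of $W_2$. Server $n$ returns four combinations of $Yg_n$, four combinations of $W_1g_n$, and two sums of a new combination of each. Three answers and one content give $3\cdot4+6=18$ equations for the $18$ symbols of $Y$. Once $Y$ is cancelled, they give $3\cdot6+9=27$ equations for the $27$ symbols of $W_1$. Five answers give $20$ and $30$ equations, respectively. The rate is $27/60$.

Now run many instances of this scheme, and form six candidates for the message by leaving out one server at a time. Each server also discloses its content on a small random set of instances named in its query. Suppose that the adversary reads Servers 1--4 and overwrites Server 1, and consider the candidate that leaves out Server 6. On an instance disclosed by Server 5, the answers of Servers 2--4 complete the true value. The adversary does not know which instances these are, so the candidate is exposed unless it is right almost everywhere. A short syndrome corrects the rest.

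\subsection{General parameters: $\cD_0(\fA)\subseteq\cD(\fA)$}
Fix $(D_n)\in\cD_0(\fA)$ and a small $\epsilon>0$. Take an adversary-free \emph{inner scheme} with $L_0$ rows and $d_n/L_0\le D_n+\epsilon$. Choose it, with one decoder for each pattern in \eqref{eq:patterns}, so that for every $k$ all decoders are simultaneously correct with probability at least $1-\epsilon$. Let $z\ge1$ symbols suffice to describe the content of any server in this scheme, and put $\delta=\epsilon/(Nz)$.

Divide $\ell L_0$ rows of data into $\ell$ instances. Below, ``with high probability'' refers to $\ell\to\infty$, uniformly over the strategies of the adversary.

Call a vector in $\Fq^{\ell L_0}$ \emph{sparse} if it is supported on at most $20\epsilon\ell$ instances. There are at most $q^r$ sparse vectors, where
\[
r=\big\lceil (h(20\epsilon)+20\epsilon)\,\ell L_0\big\rceil .
\]
The kernel of a uniformly random $r\times\ell L_0$ matrix contains on average fewer than one nonzero sparse vector. Fix such a matrix $\bH$ whose kernel contains none.

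\subsubsection{Queries and replies}
The user draws independent inner queries for the instances, and the servers use independent common randomness for them. The user also \emph{marks} each pair $(n,i)\in[N]\times[\ell]$ independently with probability $\delta$. Let $\cJ_i$ be the set of servers marked at instance $i$. Server $n$ receives its inner queries, its own marks, and an independent uniform password of $\lceil\sqrt\ell\,\rceil$ symbols. User-privacy is inherited from the inner scheme.

The reply of Server $n$ consists of
\begin{itemize}
\item its $\ell$ inner answers;
\item its content on its first $\lfloor2\delta\ell\rfloor$ marked instances, padded if there are fewer;
\item the syndrome $\bH X\bG_n$;
\item its password.
\end{itemize}
The length of the reply, divided by $\ell L_0$, is at most
\begin{equation}\label{eq:len}
D_n+3\epsilon+m_n\big(h(20\epsilon)+20\epsilon\big)+o(1).
\end{equation}

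\subsubsection{Decoding}
For each $\beta\in\fA$, the user applies the decoder of $([N]\setminus\cB_\beta,\varnothing)$ to the received inner answers. This gives a candidate $\widehat W_\beta=(\widehat W_\beta^{(i)})_{i\in[\ell]}$. For $\cJ\subseteq[N]$, let $\phi_{\alpha\beta}(\cJ)$ be the fraction of the instances with $\cJ_i=\cJ$ on which $\widehat W^{(i)}_\alpha\ne\widehat W^{(i)}_\beta$. A fraction of an empty set is taken to be zero.

Call $\beta$ \emph{plausible} if all replies with a wrong password come from $\cB_\beta$. A plausible $\beta$ is \emph{accepted} if it passes three tests.
\begin{enumerate}
\item[(a)] For every plausible $\alpha$, run the decoder of $(\cS_{\alpha\beta},\cU_{\alpha\beta})$ on the instances with $\cJ_i=\cU_{\alpha\beta}$, using the received answers and contents. Its output differs from $\widehat W^{(i)}_\beta$ on at most a fraction $2\epsilon$ of these instances.
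\item[(b)] For every $\alpha$ and every $\cJ$, we have $|\phi_{\alpha\beta}(\cJ)-\phi_{\alpha\beta}(\cJ\cap\cE_\beta)|\le\epsilon$.
\item[(c)] There is a matrix $Y_\beta$ such that the received syndrome equals $Y_\beta\bG_n$ for every $n\notin\cB_\beta\cap\cE_\beta$ whose password is correct.
\end{enumerate}
The user takes any accepted $\beta$. It outputs a matrix $W$ with $\bH W=Y_\beta\bF_k$ that differs from $\widehat W_\beta$ on at most $10\epsilon\ell$ instances. If a step cannot be carried out, the user declares an error.

\subsubsection{Correctness}
Let $\alpha$ now be the true pair, and let the adversary know $X$, $S$ and $k$ as well. With high probability, no server has more than $2\delta\ell$ marks, and every $\cJ$ occurs at $\Omega(\ell)$ instances. Also with high probability, every overwritten reply outside $\cE_\alpha$ has a wrong password. On these events, $\alpha$ is plausible, and every reply outside $\cB_\alpha\cap\cE_\alpha$ with a correct password is intact. If $\beta$ is plausible too, all wrong passwords lie in $\cB_\alpha\cap\cB_\beta$. Hence
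\begin{equation}\label{eq:intact}
\text{all replies from $\cM_{\alpha\beta}$ are intact, for every plausible $\beta$.}
\end{equation}

\begin{lemma}\label{lem:true}
With high probability, $\alpha$ is accepted, and for every $\cJ$ the candidate $\widehat W_\alpha$ is wrong on at most a fraction $2\epsilon$ of the instances with $\cJ_i=\cJ$.
\end{lemma}
\noindent{\it Proof:} Call an instance bad if some inner decoder fails on its uncorrupted inputs. Instances are bad independently, with probability at most $\epsilon$, and independently of the marks. So with high probability at most a fraction $2\epsilon$ of each class $\{i:\cJ_i=\cJ\}$ is bad. The candidate $\widehat W_\alpha$ uses only intact replies. By \eqref{eq:intact}, so do the decoders in test (a) for $\alpha$. This gives test (a) and the second claim. Test (c) holds with $Y_\alpha=\bH X$.

For test (b), condition on all randomness, including that of the adversary, except the marks of the servers outside $\cE_\alpha$. These marks affect neither the view of the adversary nor any uncorrupted inner answer. Hence all received inner answers, and all candidates, are now fixed. Given $\cJ$, consider
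\[
I=\{i:\ \cJ_i\cap\cE_\alpha=\cJ\cap\cE_\alpha\}.
\]
This set is also fixed, and with high probability it has size $\Omega(\ell)$. The set $\{i:\cJ_i=\cJ\}$ contains each element of $I$ independently with one and the same positive probability, which does not depend on $\ell$. The same is true of $\{i:\cJ_i=\cJ\cap\cE_\alpha\}$. By Hoeffding's inequality, with high probability both $\phi_{\alpha\beta}(\cJ)$ and $\phi_{\alpha\beta}(\cJ\cap\cE_\alpha)$ are within $\epsilon/2$ of the fraction of disagreements on $I$. A union bound over $\beta$ and $\cJ$ finishes the proof. \hfill$\Box$

\begin{lemma}\label{lem:any}
With high probability, every accepted $\beta$ satisfies $Y_\beta\bF_k=\bH W_k$, and $\widehat W_\beta$ differs from $W_k$ on at most $10\epsilon\ell$ instances.
\end{lemma}
\noindent{\it Proof:} By \eqref{eq:intact} and test (c), $(Y_\beta-\bH X)\bG_n=0$ for all $n\in\cM_{\alpha\beta}$. Lemma~\ref{lem:span} then gives $(Y_\beta-\bH X)\bF_k=0$.

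Write $\cU=\cU_{\alpha\beta}$ and $\phi=\phi_{\alpha\beta}$. Both $\alpha$ and $\beta$ pass test (a) against the same decoder, so $\phi(\cU)\le4\epsilon$. Since $\cU\cap\cE_\alpha\cap\cE_\beta=\varnothing$, test (b) for $\beta$ and then for $\alpha$ gives
\[
\phi(\varnothing)\le\phi(\cU\cap\cE_\alpha)+\epsilon\le\phi(\cU)+2\epsilon\le6\epsilon .
\]
By Lemma~\ref{lem:true}, $\widehat W_\beta$ is therefore wrong on at most $8\epsilon\ell$ unmarked instances. At most $2N\delta\ell\le2\epsilon\ell$ instances carry a mark. \hfill$\Box$

Thus $W_k$ is an admissible output. Its difference from any other admissible output has sparse columns in the kernel of $\bH$, and is therefore zero. So $P_e\to0$. Letting $\ell\to\infty$ and then $\epsilon\to0$ in \eqref{eq:len} proves the inclusion for PIR.

\subsubsection{Database-privacy}
Suppose that the inner scheme satisfies \eqref{eq:db}. Let the actual data have $L=\ell L_0-(2r+1)$ rows. The servers draw a uniform $R\in\Fq^{(2r+1)\times m}$ from their common randomness, and run the scheme above on
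\[
\widetilde X=\begin{bmatrix}X+\Psi R\\ R\end{bmatrix},
\]
for a fixed matrix $\Psi$ chosen below. The matrix $\widetilde X$ is uniform, Server $n$ can compute $\widetilde X\bG_n$, and $\widetilde X\bF_k$ determines $W_k$. So correctness is unaffected, and the loss in rate vanishes with $\epsilon$.

Consider all row vectors $(v_1,v_2)$, split according to the two blocks of $\widetilde X$, that are the sum of a sparse vector and a vector in the row space of $\bH$. There are at most $q^{2r}$ of them. For a nonzero one, a uniform $\Psi$ gives $v_1\Psi+v_2=0$ with probability at most $q^{-2r-1}$. Fix $\Psi$ so that this happens for none of them.

Now fix the queries. Let the rows of $\Lambda=[\Lambda_1\ \Lambda_2]$ be a basis of the space spanned by the rows of $\bH$ and the unit vectors of the disclosed instances. At most $2\epsilon\ell$ instances are disclosed, so $\Lambda_1\Psi+\Lambda_2$ has full row rank. Let $\Gamma$ be a right inverse of it. By \eqref{eq:db}, applied to each undisclosed instance, the law of the replies given $\widetilde X$ depends only on the pair $(\widetilde X\bF_k,\Lambda\widetilde X)$. If $\Delta\bF_k=0$, this pair is unchanged by
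\[
(X,R)\mapsto(X+\Delta,\ R-\Gamma\Lambda_1\Delta).
\]
Since $R$ is uniform, the law of the replies given $X$ depends only on $X\bF_k$. This is \eqref{eq:db}, with no leakage.

\subsection{Adversary-free schemes for MDS storage}
It remains to serve the patterns of Lemma~\ref{lem:thr}. Those with $|\cU|\ge K_c$ need nothing. For the others write
\begin{equation}\label{eq:skappa}
s=|\cS|,\qquad\kappa=K_c-|\cU| .
\end{equation}
The assumption $U+V\ge K_c$ gives $1\le\kappa\le s$. If $U<K_c$, it also gives $V>0$, and hence $U+V=N-2B$.

By grouping rows we may work over an arbitrarily large extension of $\Fq$. We use the usual genericity argument: if each of finitely many matrices, with entries polynomial in some parameters, has full rank for some choice of the parameters, then over a large field one choice works for all of them.

\subsubsection{Theorem~\ref{thm:finite}}
We adapt the layered sums of \cite{SJ,BUcoded}. Note that $\mu$ is the largest value of $\kappa/s$. Whenever $t$ and $\mu t$ are positive integers, there are $\mu t\times t$ matrices $\bP_n^{(t)}$ such that, for every pattern,
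\begin{equation}\label{eq:rec}
\text{every $t\times K_c$ matrix $Y$ is determined by }(\bP^{(t)}_nYg_n)_{n\in\cS}\text{ and }(Yg_n)_{n\in\cU}.
\end{equation}
By genericity it suffices to treat one pattern. Number the rows of $Y$ and the servers of $\cS$ from zero. For $0\le p<\kappa t$, let server $p\bmod s$ read row $\lfloor p/\kappa\rfloor$. Each server reads at most $\lceil\kappa t/s\rceil\le\mu t$ rows. Each row is read by $\kappa$ distinct servers, and so, together with $\cU$, it is known at $K_c$ servers.

If $T\mu\ge1$, Server $n$ returns $\bP_n^{(L)}W_jg_n$ for every $j$, which gives the rate $K_c/(N\mu K)$.

Otherwise $\tau=T\mu<1$. When $t/T$ is an integer, append rows $\bar\bP^{(t)}_n$ to $\bP^{(t)}_n$ to obtain a $(t/T)\times t$ matrix. By genericity we may assume that any $T$ of these enlarged matrices stack to an invertible matrix. For nonempty $\cK\subseteq[K]$ put
\[
x_\cK=\mu L\,\tau^{K-|\cK|}(1-\tau)^{|\cK|-1},\qquad t_\cK=x_\cK/\mu,
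\]
and choose $L$ so that $L/T$ and all $x_\cK$ and $t_\cK/T$ are integers. For every $j$, and for $k\notin\cK$,
\[
\sum_{\cK\ni j}x_\cK=\mu L,\qquad x_\cK+x_{\cK\cup\{k\}}=t_\cK/T .
\]

The user draws independent uniform invertible $L\times L$ matrices $\Theta_1,\dots,\Theta_K$. For each $j\ne k$, reserve disjoint blocks of rows of $\Theta_jW_j$, one of size $t_\cK$ for every $\cK$ with $j\in\cK$ and $k\notin\cK$. This uses $T\mu L\le L$ rows. Let $Y_\cK$ be the sum of the blocks reserved for $\cK$. Split the vector $\bP^{(L)}_n\Theta_kW_kg_n$ into pieces $a_{n,\cK}$ of lengths $x_\cK$, indexed by the sets $\cK\ni k$. Server $n$ returns $a_{n,\{k\}}$ as its sum of type $\{k\}$. For every nonempty $\cK\not\ni k$, its sums of types $\cK$ and $\cK\cup\{k\}$ are
\[
\bP_n^{(t_\cK)}Y_\cK g_n\qquad\text{and}\qquad \bar\bP_n^{(t_\cK)}Y_\cK g_n+a_{n,\cK\cup\{k\}} .
\]
The query lists the coefficients of these sums, with the types in a fixed order.

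For any $T$ servers and any $j$, the coefficients of $W_j$ form a fixed $T\mu L\times L$ matrix of full row rank, multiplied by $\Theta_j$. They are thus uniform among matrices of full row rank, and independent over $j$, whatever $k$ is. This proves user-privacy. By \eqref{eq:rec}, every pattern recovers all $Y_\cK$, cancels them, and then recovers $W_k$. Each server returns $\sum_\cK x_\cK=\mu L(1+\tau+\cdots+\tau^{K-1})$ symbols, as required.

\subsubsection{Theorem~\ref{thm:asym}}
We adapt the star product scheme of \cite{FGHK}. Assume $R^*>0$, so that $c=s-\kappa-T+1$ is positive for each pattern. Choose integers $d,L$ such that $d/L$ is the largest value of $\kappa/c$. View $W_j$ as a vector $w_j(x)$ of $L$ polynomials of degree less than $K_c$, so that Server $n$ stores $w_j(\lambda_n)$.

The user draws independent uniform $d\times L$ matrices $\Theta_j(x)$ of polynomials of degree less than $T$. The servers share a uniform vector $\sigma(x)$ of $d$ polynomials of degree less than $K_c+T-1$. For fixed $d\times L$ matrices $\bP_n$, Server $n$ receives $\Theta_j(\lambda_n)$ for $j\ne k$, and $\Theta_k(\lambda_n)+\bP_n$ for $j=k$. Any $T$ queries are uniform. The server applies these matrices to its stored vectors and adds $\sigma(\lambda_n)$, which gives
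\[
A_n=y(\lambda_n)+\bP_nw_k(\lambda_n),\qquad y=\sigma+\sum_j\Theta_jw_j .
\]
The vector $y$ is uniform and independent of $(X,Q)$, so \eqref{eq:db} holds.

A pattern knows $A_\cS$, and it knows $y(\lambda_n)$ and $w_k(\lambda_n)$ for $n\in\cU$. We claim that for generic $\bP_n$ this linear function of $(y,w_k)$ is injective. Again it suffices to treat one pattern. For $0\le p<\kappa L$, place a $1$ in row $\lfloor p/c\rfloor$ and column $\lfloor p/\kappa\rfloor$ of the matrix of server $p\bmod s$, and let all other entries be zero. Each row index is used by at most $c$ servers, once by each. So each coordinate of $y$ is known at no fewer than $s-c+|\cU|=K_c+T-1$ points, and is determined. After subtracting $y$, each coordinate of $w_k$ is known at $\kappa+|\cU|=K_c$ points. This proves the claim. The rate is $K_cL/(Nd)=R^*$.

\section{Converse}\label{sec:con}
\subsection{General parameters: $\cD(\fA)\subseteq\cD_0(\fA)$}\label{sec:sym}
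Take a scheme for the Byzantine problem with error $P_e$. We show that the same queries and answers admit a decoder with error at most $2P_e$ for every pattern in \eqref{eq:patterns}. For $([N]\setminus\cB_\alpha,\varnothing)$, consider the adversary that writes zeros on $\cB_\alpha$.

Now fix $\alpha,\beta$, and write $\cS,\cU,\cM$ for the associated sets. Let $(X',S')$ be a conditionally independent copy of $(X,S)$ given $(Q,A_\cS,Z_\cU)$. Denote its contents, answers and messages by $Z_n'$, $A'_n$ and $W'_k$. The two copies are exchangeable given $Q$, and $A'_\cM=A_\cM$.

We first check that adversary $\alpha$ can generate $A'_n$ for all $n\in\cE_\alpha$ from its own view. If $\cU=\varnothing$, the conditional law of $(X',S')$ depends only on $(Q_\cS,A_\cS)$, and $\cS\subseteq\cE_\alpha$. If $\cU\ne\varnothing$, then $S'=S$ and $X'=X+\Delta$, where, given $(Q,X,S)$, the matrix $\Delta$ is uniform on the solutions of
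\[
\Delta\bG_n=0\quad(n\in\cU),\qquad f_n\big(Q_n,(X\bG_n+\Delta\bG_n,S)\big)=A_n\quad(n\in\cS).
\]
This set depends only on $(Q_\cS,Z_\cS)$. So the adversary can sample $\Delta$ without reading $\cU$, and can compute $Z'_n$ from $Z_n$ for every $n\in\cE_\alpha$. The same holds for $\beta$.

Consider the received word
\[
\widetilde A_n=\begin{cases}
0,& n\in\cB_\alpha\cap\cB_\beta,\\
A'_n,& n\in(\cB_\alpha\cap\cE_\alpha)\setminus\cB_\beta,\\
A_n,& n\in(\cB_\beta\cap\cE_\beta)\setminus\cB_\alpha,\\
A_n=A_n',& n\in\cM .
\end{cases}
\]
Adversary $\alpha$ produces it when the truth is $(X,S)$. By exchangeability, adversary $\beta$ produces it when the truth is $(X',S')$ and the sampled copy is $(X,S)$. The output of the user on this word therefore equals $W_k$ with probability at least $1-P_e$, and equals $W_k'$ with probability at least $1-P_e$. Hence
\[
\Pr(W_k\ne W'_k)\le2P_e .
\]
But $W'_k$ is a randomized estimate computed from $(k,Q,A_\cS,Z_\cU)$, and the maximum a posteriori estimate is at least as good. This completes the proof of Theorem~\ref{thm:main}.

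When $\cU=\varnothing$, the attack uses only queries and answers. For $K_c=1$ the bounds below use only such patterns, so they also hold for the weaker adversary of \cite{WSS}.

\subsection{Bounds for MDS storage}
Fix a pattern from Lemma~\ref{lem:thr} with $|\cU|<K_c$, and define $s,\kappa$ by \eqref{eq:skappa}. Put $D=\sum_nd_n$ and
\[
\Omega_i=(Q,S,Z_\cU,W_1,\dots,W_i).
\]
The MDS property gives $H(W_i\mid\Omega_{i-1})=\kappa L$. When $W_i$ is desired, Fano's inequality therefore gives
\begin{equation}\label{eq:fano}
I(W_i;A_\cS\mid\Omega_{i-1})\ge\kappa L-o(L).
\end{equation}
We use user-privacy in the following form. If $|\cT|\le T$, the entropy of $A_\cT$ given $Q$ and any fixed function of $(X,S)$ is an average over $Q_\cT$ alone. It is thus the same for every desired index.

\subsubsection{Theorem~\ref{thm:finite}}
We run the recursion of \cite{SJ,BUcoded} conditionally on $Z_\cU$. Let $t=\min\{T,s\}$. Let $a_i$ be $s/t$ times the average of $H(A_\cT\mid\Omega_i)$ over the $t$-subsets $\cT$ of $\cS$. It does not depend on the desired index. For every desired index,
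\[
\frac{\kappa t}{s}\,a_i\le H(A_\cS\mid\Omega_i)\le a_i .
\]
The right inequality is Han's inequality \cite{CT}. For $K_c=1$, the left one is monotonicity of entropy. For $T=1$, it holds because the contents, and hence the answers, of any $\kappa$ servers of $\cS$ are independent given $\Omega_i$. With \eqref{eq:fano} we obtain
\[
a_{i-1}\ge\kappa L+\frac{\kappa t}{s}\,a_i-o(L),\qquad i\in[K].
\]
Take the kind of pattern with $\kappa/s=\mu$, for which $\kappa t/s=\tau$. Since $a_K\ge0$,
\[
\sum_{n\in\cS}d_n\ge a_0\ge\kappa L(1+\tau+\cdots+\tau^{K-1})-o(L).
\]
Averaging over all such patterns turns the left side into $sD/N$. This gives the claimed bound on $K_cL/D$.

\subsubsection{Theorem~\ref{thm:asym}}
Choose $\cP\subseteq\cS$ of size $\min\{s,\kappa+T-1\}$, and distinct servers $n_1,\dots,n_\kappa\in\cP$. Put
\[
\cC_j=\{n_1,\dots,n_\kappa\}\setminus\{n_j\},\qquad \cT_j=\cP\setminus\cC_j,
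\]
so that $|\cT_j|\le T$. Let $W_i$ be desired, and put $Y_j=W_ig_{n_j}$. Given $Z_\cU$, the vectors $Y_1,\dots,Y_\kappa$ determine $W_i$. Moreover, $Y_j$ is independent of $(\Omega_{i-1},Z_{\cC_j})$, and $Z_{\cC_j}$ determines $Y_1,\dots,Y_{j-1}$. Hence
\begin{align*}
I(W_i;A_\cP\mid\Omega_{i-1})
&=\sum_{j=1}^{\kappa}I(Y_j;A_\cP\mid\Omega_{i-1},Y_1,\dots,Y_{j-1})\\
&\le\sum_{j=1}^{\kappa}I(Y_j;A_\cP\mid\Omega_{i-1},Z_{\cC_j})
\le\sum_{j=1}^{\kappa}I(W_i;A_{\cT_j}\mid\Omega_{i-1},Z_{\cC_j}).
\end{align*}
The last step uses that $Q$ and $Z_{\cC_j}$ determine $A_{\cC_j}$.

By user-privacy, the terms of the last sum may all be evaluated with desired index $1$. For fixed $j$, the chain rule then bounds their sum over $i\in[K]$ by $H(A_{\cT_j})\le D$. Averaging \eqref{eq:fano} over $i$ gives
\[
\kappa L-o(L)\le\sum_{n\in\cS\setminus\cP}d_n+\frac{\kappa D}{K}.
\]
Average this over all choices of $\cU,\cS,\cP$ of the given sizes. The sum becomes $(s-\kappa-T+1)_+D/N$, and so
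\[
C_{\rm PIR}\le\frac{K_c}{\kappa}\cdot\frac{(s-\kappa-T+1)_+}{N}+\frac{K_c}{K}.
\]
The two kinds of pattern give the two terms of $R^*$.

\section{Conclusion}
For one-round retrieval from linearly coded storage with vanishing error, a Byzantine adversary is equivalent to a list of decoding requirements on an honest system. The first kind expresses erasures. The second kind expresses the need to tell two adversaries apart, and there a server that neither can forge counts with its whole content unless both can read it. The exact capacity for finite $K$ with $T>1$ and $K_c>1$ is not determined here. By Theorem~\ref{thm:main}, what remains of that problem involves no adversary.

\end{document}
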